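\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\ce}{\mathcal{E}}
\DeclareMathOperator{\dv}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Marginals of fractional differential equations]{On what the one-time marginals of a fractional differential equation determine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60H10; Secondary 60G22, 62M09}
\keywords{Fractional Brownian motion, identifiability, pseudo-likelihood, small-time asymptotics}

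\begin{abstract}
The pseudo-likelihood of Chronopoulou and Tindel involves only the laws of the solution at single times. We ask what these laws determine, for an equation with additive fractional noise started from a point. For Brownian noise, a rotational component of the drift can be completely invisible. For every Hurst parameter $H\neq 1/2$, we prove that a gradient drift is determined among all smooth drifts. In the plane, two distinct analytic drifts have the same marginals if and only if they commute with rotations and are mirror images of each other. For bounded smooth drifts the marginals are analytic in time, so that $q+1$ generic observation times suffice for $q$ parameters.
\end{abstract}

\maketitle

\section{Introduction}

We begin with the question, its background and our answer. The limits of this answer are listed in a second subsection.

\subsection{Motivation and outline of the results}

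Let $B$ be a $d$-dimensional fractional Brownian motion (fBm) with Hurst parameter $H\in(0,1)$, and consider the $\R^m$-valued equation
\begin{equation}\label{eq:Y}
Y_t=a+\int_0^t\mu(Y_s)\,ds+\sigma B_t .
\end{equation}
When the coefficients depend on a parameter $\theta$, Chronopoulou and Tindel \cite{CT} propose to estimate it by maximizing
\begin{equation}\label{eq:pl}
\ell_n(\theta)=\sum_{i=1}^n\ln f(t_i,Y_{t_i};\theta),
\end{equation}
where $f(t,\cdot\,;\theta)$ is the density of $Y_t$. They work with $H>1/2$ and allow $\sigma$ to depend on the state. They take the statistical relevance of \eqref{eq:pl} as a working assumption and concentrate on its computation.

Two equations with the same one-time marginals have the same pseudo-likelihood, whatever the data. One should therefore ask: \emph{which equations, started from a point, have the same marginals?}

For $H=1/2$ the Fokker--Planck equation gives the answer. Adding a field $w$ to the drift changes nothing if and only if $\dv(wf(t,\cdot))=0$ for all $t$. This rotational ambiguity is a known obstacle to inference from population snapshots \cite{We}. Even a constant drift shares its marginals with an infinite-dimensional family of other drifts (Section \ref{sec:bm}). The available positive results are of two kinds.
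\begin{itemize}
\item Some restrict the competing equations. A gradient drift is determined \emph{among gradient drifts} \cite{HGJ,LZKS}, together with the diffusivity if the process is not stationary \cite{G2}. Linear equations are compared with each other in \cite{G1}.
\item Others require the marginals to be rich enough. A rank condition is given in \cite{NM}, and Yu and Li \cite{YL} prove identifiability for a comeager set of initial densities.
\end{itemize}
For $H\ne1/2$ there is no Fokker--Planck equation. The estimators of \cite{PTV,HR} are based on the invariant law, and identifiability is an assumption there, checked on particular families. We know of no earlier result on the question above for $H\neq1/2$.

We shall see that the memory of the noise makes rotation visible. We work under the following conditions.

\begin{hypothesis}\label{hyp}
The drift $\mu$ is smooth, its derivatives of all orders $k\geq1$ are bounded, and $\Sigma=\sigma\sigma^*$ is invertible.
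\end{hypothesis}

The process $X=\Sigma^{-1/2}(Y-a)$ then solves
\begin{equation}\label{eq:X}
X_t=\int_0^tb(X_s)\,ds+B_t,\qquad b(x)=\Sigma^{-1/2}\mu(a+\Sigma^{1/2}x),
\end{equation}
where $B$ now denotes an $m$-dimensional fBm. We call $b$ the \emph{normalized drift}. It is a gradient if and only if $\mu=\Sigma\nabla V$ for some $V$. A smooth field $w$ is called \emph{toroidal} if $x\cdot w(x)=0$ and $\dv w=0$ everywhere. In \eqref{eq:energy} we define nonnegative quadratic forms $\ce_\tau(b)$, $\tau>0$, which measure the toroidal part of $b$ in the ball of radius $\tau$.

\begin{theorem}\label{thm}
Let $Y$ and $\tilde Y$ solve \eqref{eq:Y} with data $(H,a,\Sigma,\mu)$ and $(\tilde H,\tilde a,\tilde\Sigma,\tilde\mu)$ satisfying Hypothesis \ref{hyp}, where $H\neq1/2$. Suppose that $Y_t$ and $\tilde Y_t$ have the same law for all $t$ in a set $\mathcal T\subset(0,\infty)$. Assume either that $\mathcal T$ accumulates at $0$, or that $\mu,\tilde\mu$ are bounded and $\mathcal T$ accumulates at some point of $(0,\infty)$. Then $(\tilde H,\tilde a,\tilde\Sigma)=(H,a,\Sigma)$, and the normalized drifts satisfy the following.

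\smallskip\noindent
\emph{(i)} The field $\tilde b-b$ is toroidal, and $\ce_\tau(\tilde b)=\ce_\tau(b)$ for all $\tau>0$.

\smallskip\noindent
\emph{(ii)} If $b$ is a gradient, then $\tilde b=b$.

\smallskip\noindent
\emph{(iii)} If $m=2$ and $b,\tilde b$ are real analytic, then either $\tilde b=b$, or $b$ commutes with all rotations and $\tilde b=S\circ b\circ S$ for a reflection $S$. In the latter case the marginals do coincide at all times.
\end{theorem}

Each of the three assertions is false for $H=1/2$. Assertion (ii) requires no structure of $\tilde b$ and no genericity. In particular, the marginals reveal whether or not the equation is a gradient system. Assertion (iii) is a complete classification of analytic drifts in the plane.

The mechanism is as follows. In a small-time expansion of the Laplace transform of $X_t$, the toroidal part of $b$ does not contribute to the term that is linear in $b$. It enters the quadratic term through the covariance $\E[B^1_r(B^1_1-B^1_s)]$, $r<s$, between a past and a future increment. This kernel vanishes for $H=1/2$, and otherwise defines a \emph{definite} quadratic form.

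Small-time expansions of the density were obtained for $H>1/2$ in \cite{BO,In}, and Inahama's expansion \cite{In} already displays the power $t^{1-2H}$. We use the same Cameron--Martin method, on an easier object. The new points are the sign just described and the inversion of the expansion.

Section \ref{sec:prel} contains notation and elementary lemmas. Analyticity in time is proved in Section \ref{sec:an}, assertions (i) and (ii) in Section \ref{sec:exp}, and assertion (iii) in Section \ref{sec:plane}. In Section \ref{sec:ex} we return to \eqref{eq:pl}, treat scalar multiplicative noise and give examples.

\subsection{Problems left open}

For non-gradient drifts in dimension $m\geq3$, and for non-analytic ones in the plane, we obtain only the constraints (i). We do not know whether every ambiguity then comes from an orthogonal symmetry of the marginals. Our finite sets of observation times are generic, so a prescribed grid is not covered. Finally, our results concern identifiability. The consistency of the maximizer of \eqref{eq:pl} along one trajectory is a separate, ergodic, question which we do not address.

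\section{Preliminaries and notation}\label{sec:prel}

We write $C_b^\infty$ for the smooth functions which are bounded together with all their derivatives, and $\|h\|$ for the supremum norm of a path on $[0,1]$.

\subsection{The covariance of fBm}

For $r,s\in[0,1]$ set
\[
R(r,s)=\tfrac12\big(r^{2H}+s^{2H}-|r-s|^{2H}\big),\quad \rho_s=R(s,1),\quad \kappa(r,s)=\rho_{r\wedge s}-R(r,s).
\]
The kernel $R$ is positive on $(0,1]^2$. The function $\rho$ is an increasing bijection of $[0,1]$, with $\rho'_s=H(s^{2H-1}+(1-s)^{2H-1})$ and $\rho_{1-s}=1-\rho_s$. With $c_H=H(2H-1)$, we have for $r<s$
\begin{equation}\label{eq:kappa}
\kappa(r,s)=\E[B^1_r(B^1_1-B^1_s)]=c_H\int_0^r\!\!\int_s^1(v-u)^{2H-2}\,dv\,du .
\end{equation}
The next lemma is needed only in Section \ref{sec:plane}.

\begin{lemma}\label{lem:cov}
Let $H\neq1/2$ and $s\in(0,1)$. Then:

\noindent\emph{(i)} $R(s,s)\rho_r\geq R(r,s)\rho_s$ for $r\in[s,1]$.

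\noindent\emph{(ii)} For every integer $l\geq1$,
\[
(l+1)\int_0^1\kappa(r,s)\rho_r^{l-1}dr<\rho_s\int_s^1\rho_r^{l-1}dr .
\]
\end{lemma}

\begin{proof}
For $H<1/2$ we have $R(r,s)\le R(s,s)$ when $r\ge s$, and $\kappa\le0$, so both claims are clear. Let $H>1/2$ and $\nu=2H-1$. The Cauchy--Schwarz inequality gives $\rho_s<s^H<s^\nu$.

(i) The function $h(r)=s^{2H}\rho_r-\rho_sR(r,s)$ satisfies $h(s)=0$ and $h(1)>0$. With $x=1/r$,
\[
\frac{h'(r)}{Hr^\nu}=s^{2H}\big(1+(x-1)^\nu\big)-\rho_s+\rho_s(1-sx)^\nu .
\]
This is concave in $x$. At $r=s$ it equals $\frac12(s^{2H}+(1+s)(1-s)^\nu-1)$, which is positive because $s^{2H}>s^2$ and $(1-s)^\nu>1-s$. Hence $h$ first increases and then possibly decreases, and $h\geq0$ on $[s,1]$.

(ii) Consider now $h(r)=R(r,s)-\rho_r\rho_s$ on $[0,s]$. We have $h(0)=0$, $h(s)>0$ and, with $x=r/(1-r)$,
\[
\frac{h'(r)}{H(1-r)^\nu}=(1-\rho_s)x^\nu+\big(s-(1-s)x\big)^\nu-\rho_s .
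\]
This is concave in $x$ and positive at $x=0$, so $h>0$ on $(0,s]$. By symmetry, $\kappa(r,s)<\Gamma(\rho_s,\rho_r)$ on $(0,1)^2$, where $\Gamma(x,y)=x\wedge y-xy$.

Change variables by $y=\rho_r$, $dr=\pi(y)dy$. The function $\pi$ is bounded, symmetric about $1/2$ and nondecreasing on $[1/2,1]$. It remains to prove that
\[
D(x):=x\int_x^1y^{l-1}\pi(y)dy-(l+1)\int_0^1\Gamma(x,y)y^{l-1}\pi(y)dy\geq0 .
\]
We have $D(0)=D(1)=0$ and $D''(x)=-x^l\pi'(x)$. Therefore
\[
D(x)=\int_{1/2}^1\big[\Gamma(x,y)y^l-\Gamma(x,1-y)(1-y)^l\big]\pi'(y)\,dy .
\]
Since $y\mapsto\Gamma(x,y)/(1-y)$ is nondecreasing, $y\Gamma(x,y)\geq(1-y)\Gamma(x,1-y)$ for $y\geq1/2$. The bracket is thus nonnegative.
\end{proof}

\subsection{Toroidal fields}

The terminology comes from geomagnetism \cite{Ba}. Let $\mathbb S$ be the unit sphere of $\R^m$ with its uniform probability $de$, and let $\mathbb L=L^2(\mathbb S;\R^m)$. Denote by $\Pi$ the projection of $\mathbb L$ onto the orthogonal complement of $\{\nabla\psi|_{\mathbb S}:\psi\in C^\infty(\R^m)\}$. Its range consists of the tangent fields which are divergence free on $\mathbb S$.

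For a field $b$ put $b^\tau(e)=b(\tau e)$. Then $\Pi b^\tau=0$ if $b$ is a gradient, and $\Pi b^\tau=b^\tau$ if $b$ is toroidal. Constant fields are gradients, so $\|\Pi b^\tau\|_{\mathbb L}\le\tau\|Db\|_\infty$. We may therefore define
\begin{equation}\label{eq:energy}
\ce_\tau(b)=\iint_{0<u<v<1}\Big\|\int_u^v\Pi b^{\tau\rho_s}\,\frac{ds}{\rho_s}\Big\|_{\mathbb L}^2(v-u)^{2H-2}\,du\,dv<\infty .
\end{equation}
Clearly $\ce_\tau(b)=0$ if and only if $\Pi b^{\tau'}=0$ for all $\tau'\le\tau$.

If $w$ is toroidal and $N$ is a centered isotropic Gaussian vector, integration by parts gives
\begin{equation}\label{eq:tor}
\E[w(N)\cdot\nabla\psi(N)]=0,
\end{equation}
provided that $w$, $\psi$ and $\nabla\psi$ grow at most exponentially.

\begin{lemma}\label{lem:mellin}
Let $k$ be a smooth function on $[0,\infty)$ with at most linear growth, and let $\chi$ be positive and bounded on $(0,1)$. If $\int_0^1k(\tau\rho_s)\chi(s)ds=0$ for all $\tau>0$, then $k=0$.
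\end{lemma}

\begin{proof}
Differentiating at $\tau=0$ shows that all derivatives of $k$ vanish at $0$. Hence $M(z)=\int_0^\infty k(\tau)\tau^{-z-1}d\tau$ is holomorphic for $\Re z>1$. By Fubini's theorem, $M(z)\int_0^1\rho_s^z\chi(s)ds=0$. So $M$ vanishes on $(1,\infty)$, hence identically, and the Mellin transform is injective.
\end{proof}

\section{Analyticity of the marginals in time}\label{sec:an}

By self-similarity, $X_t$ has the law of $x_1$, where
\begin{equation}\label{eq:x}
x_s=\la\int_0^sb(x_r)\,dr+\ep B_s,\qquad \la=t,\quad\ep=t^H .
\end{equation}
We expand in $\la$ and remove all derivatives of $b$ by Gaussian integration by parts. This device comes from the theory of regularization by noise \cite{Da,BNP}. In contrast with the convergent pathwise expansions of \cite{BZ}, it does not require analytic coefficients.

Let $\Delta_n=\{0<s_1<\dots<s_n<1\}$, with $s_0=0$ and $s_{n+1}=1$. For $0\le k\le n$ put $\delta_k=s_{k+1}-s_k$ and $Z_k=B_{s_{k+1}}-B_{s_k}$. For $i\in\{1,\dots,m\}^n$, and functions of $z=(z_0,\dots,z_n)\in(\R^m)^{n+1}$, put $\partial_i=\partial_{z_1^{i_1}}\cdots\partial_{z_n^{i_n}}$.

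\begin{lemma}\label{lem:ibp}
There are random variables $\Xi_{i,s}$ such that, for $\Psi\in C_b^\infty$ and any $\zeta$ which is a function of $(B_r)_{r\le s_1}$,
\[
\E[\partial_i\Psi(\zeta,\ep Z_1,\dots,\ep Z_n)]=\ep^{-n}\E[\Psi(\zeta,\ep Z_1,\dots,\ep Z_n)\,\Xi_{i,s}] .
\]
Moreover $\sum_i\int_{\Delta_n}\|\Xi_{i,s}\|_{L^2}\,ds\le C^n(n!)^{-\gamma}$, where $C,\gamma>0$ depend only on $H$ and $m$.
\end{lemma}

\begin{proof}
We use the classical duality between the Hurst parameters $H$ and $1-H$. Let $e_t$ be the unitary Fourier transform of $\mathbf 1_{[0,t]}$. Let $\mathcal W^1,\dots,\mathcal W^m$ be independent isonormal processes on the real Hilbert space of those $g\in L^2(\R;\C)$ with $g(-x)=\overline{g(x)}$. For a suitable constant $c$, we may take
\[
B^j_t=c\,\mathcal W^j(|x|^{1/2-H}e_t),\qquad \hat B^j_t=c^{-1}\mathcal W^j(|x|^{H-1/2}e_t).
\]
Then $\hat B$ is a multiple of a fBm with parameter $1-H$, and $\E[B^j_r\hat B^j_t]=r\wedge t$.

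For $1\le k\le n$ let $G_k=\delta_k^{-1}(\hat B^{i_k}_{s_{k+1}}-\hat B^{i_k}_{s_k})$. Tilting the probability by $\exp(\sum v_kG_k)$ leaves $B$ unchanged on $[0,s_1]$, and translates $Z_k$ by $v_k$ in the direction $i_k$. Differentiating once in each $v_k$ at $0$ gives the formula, with $\Xi_{i,s}$ the Wick product of $G_1,\dots,G_n$.

Now $\E[\Xi_{i,s}^2]$ is the permanent of the covariance matrix of $(G_k)$. It is at most $\prod_k\delta_k^{-2}$ times the permanent of $(|A_{kl}|)$, where $A$ is the covariance matrix of the increments of $\hat B^1$. Note that $A_{kk}=C\delta_k^{2-2H}$.

If $H\geq1/2$, the off-diagonal entries of $A$ are nonpositive. Its row sums are covariances of increments over nested intervals, hence nonnegative. Thus $\sum_l|A_{kl}|\le2A_{kk}$, and the permanent is at most $2^n\prod A_{kk}$. If $H<1/2$, it is at most $n!\prod A_{kk}$ by the Cauchy--Schwarz inequality. Finally, Dirichlet's integral and Stirling's formula give
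\[
\int_{\Delta_n}\prod_{k=1}^n\delta_k^{-H}\,ds\le C^n(n!)^{H-1}.
\]
We can take $\gamma=1-H$ in the first case and $\gamma=1/2-H$ in the second.
\end{proof}

\begin{proposition}\label{prop:an}
Let $H\in(0,1)$ and $b,\phi\in C_b^\infty$. Then $t\mapsto\E[\phi(X_t)]$ is real analytic on $(0,\infty)$.
\end{proposition}

\begin{proof}
Set
\[
\Psi_i(z)=\phi(z_0+\dots+z_n)\prod_{k=1}^nb^{i_k}(z_0+\dots+z_{k-1}),\qquad \Phi_n=\sum_i\partial_i\Psi_i ,
\]
and $\Phi_0=\phi$. Then $\Phi_{n+1}(z)=b(z_0)\cdot(\nabla_0\Phi_n)(z_0+z_1,z_2,\dots,z_{n+1})$, where $\nabla_0$ acts on the first argument. The path $r\mapsto x_r+\ep(B_{s_1}-B_r)$ joins $\ep Z_0$ to $x_{s_1}$ with velocity $\la b(x_r)$. By induction on $N$, it follows that
\[
\phi(x_1)=\sum_{n<N}\la^n\int_{\Delta_n}\Phi_n(\ep Z)\,ds+\la^N\int_{\Delta_N}\Phi_N(x_{s_1},\ep Z_1,\dots,\ep Z_N)\,ds .
\]
By Lemma \ref{lem:ibp}, the expectation of the last term tends to $0$. Let $p_v$ be the density of $\sqrt v\,Z$, a nondegenerate Gaussian vector of dimension $m(n+1)$. We obtain
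\begin{equation}\label{eq:series}
\E[\phi(x_1)]=\sum_{n\geq0}\la^n\sum_i\int_{\Delta_n}\Big(\int\partial_i\Psi_i(z)\,p_v(z)\,dz\Big)ds,\qquad v=\ep^2 .
\end{equation}
The kernel $p_v$ extends holomorphically to $\Re v>0$, with $\|p_v\|_{L^1}=(|v|/\Re v)^{m(n+1)/2}$. For $0<v_0<\Re v$ we have $p_v=p_{v-v_0}*p_{v_0}$. Applying Lemma \ref{lem:ibp} to the translates of $\Psi_i$, we bound the inner integral in \eqref{eq:series} by
\[
\|p_{v-v_0}\|_{L^1}\,v_0^{-n/2}\,\|\phi\|_\infty\|b\|_\infty^n\,\|\Xi_{i,s}\|_{L^2}.
\]
So the series converges locally uniformly on $\{(\la,v)\in\C^2:\Re v>0\}$, and its sum is holomorphic there. Now take $(\la,v)=(t,t^{2H})$.
\end{proof}

\section{Small-time expansion and gradient drifts}\label{sec:exp}

\subsection{Expansion of the Laplace transform}

For $\xi\in\R^m$ put $g_s=Db(\rho_s\xi)^*\xi$ and
\begin{align*}
L_tb(\xi)&=\int_0^1\E\big[\xi\cdot b(\rho_s\xi+t^HB_s)\big]ds,\\
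Q_b(\xi)&=\iint_{0<r<s<1}\big[R(r,s)\,g_r+b(\rho_r\xi)\big]\cdot g_s\,dr\,ds .
\end{align*}

\begin{proposition}\label{prop:exp}
Under Hypothesis \ref{hyp}, for fixed $\xi$ and as $t\to0$,
\[
\ln\E\big[e^{\xi\cdot X_t/t^{2H}}\big]=\frac{|\xi|^2}{2t^{2H}}+t^{1-2H}L_tb(\xi)+t^{2-2H}Q_b(\xi)+O(t^{2-H}).
\]
\end{proposition}

\begin{proof}
For a continuous path $h$ and $\la\in[0,1]$, let $z$ solve $z_s=\rho_s\xi+h_s+\la\int_0^sb(z_r)dr$, and put $F(\la,h)=\xi\cdot\int_0^1b(z_s)ds$. By \eqref{eq:x} and the Cameron--Martin formula,
\[
\E\big[e^{\xi\cdot x_1/\ep^2}\big]=e^{|\xi|^2/2\ep^2}\,\E\big[e^{\la F(\la,\ep B)/\ep^2}\big].
\]
By Gronwall's lemma, $D_hF$ and $D_h^2F$ are bounded, while $\partial_\la D_hF$ and $\partial_\la^2F$ are $O(1+\|h\|^2)$. Moreover
\[
D_hF(0,0)h=\int_0^1g_s\cdot h_s\,ds,\qquad \partial_\la F(0,0)=\iint_{r<s}b(\rho_r\xi)\cdot g_s\,dr\,ds .
\]
Write $F(\la,\ep B)=\E[F(\la,\ep B)]+\ep G+\ep^2N$, where $G=D_hF(\la,0)B$. Then $G$ is centered Gaussian, $N$ is centered, and $|N|\le C(1+\|B\|^2)$. Put $\eta=\la/\ep=t^{1-H}$, so that $\la\le\eta\le1$. Fernique's theorem gives, for small $t$,
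\[
\E[e^{\eta G+\la N}]=\E[e^{\eta G}]+\la\E[(e^{\eta G}-1)N]+O(\la^2)=e^{\eta^2\E[G^2]/2}+O(\la\eta).
\]
Since $\la\le\ep$, we also have
\begin{align*}
\E[F(\la,\ep B)]&=L_tb(\xi)+\la\,\partial_\la F(0,0)+O(\la\ep),\\
\tfrac12\E[G^2]&=\iint_{r<s}R(r,s)\,g_r\cdot g_s\,dr\,ds+O(\la).
\end{align*}
After taking logarithms, every error term is $O(\la\eta)=O(t^{2-H})$.
\end{proof}

The following identity is the heart of the matter.

\begin{lemma}\label{lem:key}
If $\tilde b-b$ is toroidal, then for all $\tau>0$
\[
\int_{\mathbb S}\big[Q_{\tilde b}(\tau e)-Q_b(\tau e)\big]de=-\frac{c_H}{2}\big[\ce_\tau(\tilde b)-\ce_\tau(b)\big].
\]
\end{lemma}

\begin{proof}
Let $\psi(x)=x\cdot b(x)$, so that $Db(x)^*x=\nabla\psi(x)-b(x)$. With $\xi=\tau e$, view $g_s$ as the element $\rho_s^{-1}(\nabla\psi-b)^{\tau\rho_s}$ of $\mathbb L$. Then
\[
\int_{\mathbb S}Q_b(\tau e)\,de=\iint_{r<s}\big\langle R(r,s)g_r+b^{\tau\rho_r},\,g_s\big\rangle_{\mathbb L}\,dr\,ds .
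\]
Split the scalar product according to $\Pi$ and $\mathrm{Id}-\Pi$. Replacing $b$ by $\tilde b$ changes neither $\psi$ nor $(\mathrm{Id}-\Pi)b^{\tau\rho_s}$. The contribution of $\mathrm{Id}-\Pi$ is therefore the same for both drifts.

Since $\Pi$ annihilates gradients, $\Pi b^{\tau\rho_r}=-\rho_r\Pi g_r$. By \eqref{eq:kappa} and Fubini's theorem, the contribution of $\Pi$ equals
\[
-\iint_{r<s}\kappa(r,s)\langle\Pi g_r,\Pi g_s\rangle_{\mathbb L}\,dr\,ds
=-\frac{c_H}2\iint_{u<v}\Big\|\int_u^v\Pi g_s\,ds\Big\|^2_{\mathbb L}(v-u)^{2H-2}du\,dv ,
\]
which is $-\frac{c_H}2\ce_\tau(b)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm}, assertions (i) and (ii)}

If the drifts are bounded and $\mathcal T$ accumulates in $(0,\infty)$, Proposition \ref{prop:an} shows that the marginals coincide at all times. We may thus assume that $\mathcal T$ accumulates at $0$. As $t\to0$, the mean of $Y_t$ tends to $a$ and its covariance is $t^{2H}(\Sigma+o(1))$. Hence $(\tilde H,\tilde a,\tilde\Sigma)=(H,a,\Sigma)$.

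Let $w=\tilde b-b$. By Proposition \ref{prop:exp}, as $t\to0$ in $\mathcal T$,
\begin{equation}\label{eq:comp}
L_tw(\xi)+t\,[Q_{\tilde b}(\xi)-Q_b(\xi)]=O(t^{1+H}).
\end{equation}
On the other hand, Taylor's formula gives
\[
L_tw(\xi)=\int_0^1\xi\cdot w(\rho_s\xi)\,ds+\frac{t^{2H}}2\int_0^1s^{2H}\,\xi\cdot\Delta w(\rho_s\xi)\,ds+o(t^{2H}).
\]
The exponents $0$, $1$ and $2H$ are distinct and smaller than $1+H$. Therefore both integrals vanish for every $\xi$. (If $H>1/2$, one first obtains $Q_{\tilde b}=Q_b$ from the coefficient of $t$.)

Lemma \ref{lem:mellin}, applied on each ray, yields $x\cdot w(x)=0$ and $x\cdot\Delta w(x)=0$. Since $\Delta(x\cdot w)=x\cdot\Delta w+2\dv w$, the field $w$ is toroidal.

For a centered Gaussian vector $N$ with covariance $v\,\mathrm{Id}$, the quantity $\E[\xi\cdot w(\rho_s\xi+N)]$ is a multiple of $\E[\xi\cdot w(N)e^{\rho_s\xi\cdot N/v}]$. This vanishes by \eqref{eq:tor}. So $L_tw=0$ for all $t$, and \eqref{eq:comp} gives, for every $H\ne1/2$,
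\begin{equation}\label{eq:Qeq}
Q_{\tilde b}=Q_b .
\end{equation}
As $c_H\neq0$, Lemma \ref{lem:key} completes the proof of (i).

If $b$ is a gradient, then $\ce_\tau(\tilde b)=\ce_\tau(b)=0$ for all $\tau$. Hence $\Pi\tilde b^\tau=\Pi b^\tau=0$, and $w^\tau=\Pi w^\tau=0$. This proves (ii). \qed

\begin{remark}
For $H=1/2$, the drifts with given marginals form an affine space. For $H\neq1/2$, no three of them are collinear. Indeed, if $w\ne0$ is toroidal and $\tau$ is large, then $u\mapsto\ce_\tau(b+uw)$ is a polynomial of degree exactly two.
\end{remark}

\section{The planar case}\label{sec:plane}

We identify $\R^2$ with $\C$, and keep the dot for the Euclidean scalar product. Thus $\E[B_r\bar B_s]=2R(r,s)$ and $\E[B_rB_s]=0$.

If $b$ commutes with rotations, the law of $X_t$ is invariant under rotations, hence under reflections. This proves the last sentence of (iii). For the rest of the section, $b\neq\tilde b$ are analytic and satisfy the assumptions of Theorem \ref{thm}. We first show that they differ only by the sign of their toroidal parts. We then show that this sign is visible unless the remaining part is radial.

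\subsection{Reduction to a sign}

The range of $\Pi$ is spanned by $e\mapsto\ii e$. So $\Pi b^\tau(e)=\tau\omega(\tau)\,\ii e$, where
\[
\omega(\tau)=\tau^{-1}\int_{\mathbb S}b(\tau e)\cdot\ii e\,de
\]
is analytic and even on $\R$. Define $\tilde\omega$ in the same way. By (i), we have $\tilde b(z)-b(z)=(\tilde\omega-\omega)(|z|)\,\ii z$, and for all $\tau>0$
\[
\iint_{u<v}\Big(\int_u^v(\tilde\omega-\omega)(\tau\rho_s)ds\Big)\Big(\int_u^v(\tilde\omega+\omega)(\tau\rho_s)ds\Big)(v-u)^{2H-2}du\,dv=0 .
\]
A nonzero analytic function has a constant strict sign on some interval $(0,\tau]$. As $\tilde\omega\neq\omega$, we must have $\tilde\omega=-\omega$. Therefore
\[
b=p+w,\qquad\tilde b=p-w,\qquad w(z)=\omega(|z|)\,\ii z\not\equiv0,\qquad \Pi p^\tau=0 .
\]
Write $p=p_0+p_1$, where $p_0(z)=\frac1{2\pi}\int_0^{2\pi}e^{-\ii\vartheta}p(e^{\ii\vartheta}z)d\vartheta$. Since $\Pi p^\tau=0$, the field $p_0$ is of the form $h(|z|)z$ with $h$ real. If $p_1=0$, then $b$ commutes with rotations and $\tilde b$ is its mirror image, as claimed.

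Suppose that $p_1\not\equiv0$. Let $P\ne0$ be the lowest homogeneous term of its Taylor series, and let $k$ be the degree of $P$. The lowest term of $w$ is a nonzero real multiple of
\[
W(z)=\ii|z|^{2c}z,\qquad\text{of degree } l=2c+1,
\]
for some integer $c\geq0$. As a polynomial in $z,\bar z$, the field $P$ contains no monomial $z^{j+1}\bar z^j$, because $p_1$ has zero rotational average. Its coefficients can thus be grouped in pairs as follows. For integers $n\geq1$ and $j\geq-1$ with $k=2j+n+1$, let
\[
\alpha=\text{coefficient of }z^{j+n+1}\bar z^{j}\text{ in }P,\qquad
\beta=\text{coefficient of }z^{j+n}\bar z^{j+1}\text{ in }\bar P,
\]
with $\alpha=0$ if $j=-1$. We shall find two independent linear relations between $\alpha$ and $\beta$. This will give $P=0$, a contradiction.

\subsection{A first relation}

Set $Q(b_1,b_2)=Q_{b_1+b_2}-Q_{b_1}-Q_{b_2}$, which is bilinear. By \eqref{eq:Qeq}, $Q(p,w)=0$. Also $Q(p_0,w)=0$, since in its definition the vectors coming from $p_0$ are parallel to $\xi$ and those coming from $w$ are orthogonal to $\xi$. The lowest order term of $Q(p_1,w)$ at $\xi=0$ then gives $Q(P,W)=0$.

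The vectors $g_s$ attached to $P$ and $W$ are $\rho_s^{k-1}DP(\xi)^*\xi$ and $-\rho_s^{l-1}W(\xi)$. Using $R=\rho_{r\wedge s}-\kappa$, we find
\begin{equation}\label{eq:top}
0=Q(P,W)(\xi)=(K-I)\;\xi\cdot DP(\xi)W(\xi)-I\;W(\xi)\cdot P(\xi),
\end{equation}
where
\[
I=\iint_{s<r}\rho_s^k\rho_r^{l-1}dr\,ds>0,\qquad K=\iint_{[0,1]^2}\kappa(r,s)\rho_s^{k-1}\rho_r^{l-1}dr\,ds .
\]
If $k=0$, the term with $DP$ is absent and \eqref{eq:top} already gives $P=0$. We thus assume $k\geq1$.

For $\xi=e^{\ii\vartheta}$ we have $W=\ii\xi$ and $DP\,W=\partial_\vartheta P$. The coefficients of $e^{\ii n\vartheta}$ in $\xi\cdot DP\,W$ and in $W\cdot P$ are $\frac\ii2((n+1)\alpha+(n-1)\beta)$ and $\frac\ii2(\beta-\alpha)$. Hence
\begin{equation}\label{eq:rel1}
A_1\alpha+A_2\beta=0,\qquad A_1=nI-(n+1)K,\quad A_2=nI-(n-1)K .
\end{equation}
Lemma \ref{lem:cov}(ii) gives $(l+1)K<I$. As $n+l\le n(l+1)$, it follows that
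\begin{equation}\label{eq:A}
A_2>0,\qquad (c+1)A_1-cA_2=nI-(n+l)K>0 .
\end{equation}
When $j=-1$, this yields $\beta=0$. We assume from now on that $j\geq0$.

\subsection{A second relation}

For $r,s\in(0,1)$ define the Gaussian moments
\begin{align*}
E_1&=\E\big[B_s^{j+n+1}\bar B_s^{j}\,B_r^{c-1}\bar B_r^{c+1}\,\bar B_1^{n-1}\big],\\
E_2&=\E\big[B_s^{j+n}\bar B_s^{j+1}\,B_r^{c}\bar B_r^{c}\,\bar B_1^{n-1}\big],\\
E_3&=(n-1)\,\E\big[B_s^{j+n}\bar B_s^{j+1}\,B_r^{c}\bar B_r^{c+1}\,\bar B_1^{n-2}\big],
\end{align*}
with $E_1=0$ if $c=0$, and $E_3=0$ if $n=1$. By Wick's formula they are nonnegative, and $E_2>0$.

\begin{lemma}\label{lem:rel2}
We have $C_1\alpha+C_2\beta=0$, where $C_1=c\iint_{s<r}E_1$ and
\[
C_2=(c+1)\iint_{s<r}E_2+\iint_{s<r}E_3-\iint_{r<s}\frac{\kappa(r,s)}{R(r,s)}E_3 .
\]
\end{lemma}

\begin{proof}
For $u,v\in[-1,1]$ consider the drift $b_{u,v}=p_0+up_1+vw$. The corresponding variable $t^{-H}X_t$ has the law of $y_1$, where
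\[
y_s=B_s+\int_0^st^{1-H}b_{u,v}(t^Hy_r)\,dr .
\]
Let $F_t(u,v)=\E[\bar y_1^{\,n}]$. Rotation invariance gives $F_t(0,v)=0$, and $F_t(1,1)=F_t(1,-1)$ for $t\in\mathcal T$. Consequently
\begin{equation}\label{eq:mixed}
\int_0^1\!\!\int_{-1}^1\partial_u\partial_vF_t\,dv\,du=0,\qquad t\in\mathcal T .
\end{equation}
Write $t^{1-H}p_1(t^Hz)=\eta P_t(z)$ and $t^{1-H}w(t^Hz)=\zeta W_t(z)$, where $\eta=t^{1+(k-1)H}$ and $\zeta$ is the appropriate nonzero multiple of $t^{1+(l-1)H}$. As $t\to0$, the fields $P_t,W_t$ and their first derivatives converge locally uniformly to those of $P,W$, with uniform polynomial bounds. The first two derivatives of the full rescaled drift are $O(t)$, and $\|y-B\|\le Ct^{1-H}(1+\|B\|)$. The variational equations now show that, in every $L^p$ and uniformly in $u,v,s$,
\begin{gather*}
\eta^{-1}\partial_uy_s\to U_s:=\int_0^sP(B_r)dr,\qquad \zeta^{-1}\partial_vy_s\to V_s:=\int_0^sW(B_r)dr,\\
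(\eta\zeta)^{-1}\partial_u\partial_vy_1\to\int_0^1\big[DW(B_r)U_r+DP(B_r)V_r\big]dr .
\end{gather*}
Dividing \eqref{eq:mixed} by $n\eta\zeta$ and passing to the limit, we obtain
\[
\iint_{[0,1]^2}J_0+\iint_{s<r}J_1+\iint_{r<s}J_2=0,
\]
where
\begin{gather*}
J_0=(n-1)\E[\bar P(B_s)\bar W(B_r)\bar B_1^{n-2}],\\
J_1=\E[D\bar W(B_r)P(B_s)\,\bar B_1^{n-1}],\qquad J_2=\E[D\bar P(B_s)W(B_r)\,\bar B_1^{n-1}].
\end{gather*}
We have $\bar W=-\ii z^c\bar z^{c+1}$. Only monomials with equally many conjugated and unconjugated factors have nonzero mean. Hence $J_0=-\ii\beta E_3$ and $J_1=-\ii(c\alpha E_1+(c+1)\beta E_2)$.

To compute $J_2$, write
\[
B_s=\frac{R(r,s)}{R(r,r)}B_r+B_s',\qquad B_1=\frac{\rho_r}{R(r,r)}B_r+B_1',
\]
with $(B_s',B_1')$ independent of $B_r$. Apply \eqref{eq:tor} to the toroidal field $W$ and to $\bar P(B_s)\bar B_1^{n-1}$, seen as a function of $B_r$. This gives $R(r,s)J_2+\rho_rJ_0=0$. Thus $J_0+J_2=-(\kappa/R)J_0$ for $r<s$, and the lemma follows.
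\end{proof}

\begin{lemma}\label{lem:C}
We have $C_2>0$ and $(c+1)C_1\le c\,C_2$.
\end{lemma}

\begin{proof}
It is enough to prove the two inequalities
\[
\text{(a)}\quad\int_0^s\frac{\kappa}{R}E_3\,dr\le\int_s^1E_3\,dr,\qquad\qquad\text{(b)}\quad E_1\le E_2\ \text{ for }s<r .
\]

(a) This is clear if $H<1/2$, as $\kappa\le0$. Let $H>1/2$. In every Wick pairing for $E_3$, at least one factor $\bar B_r$ is paired with a factor $B_s$. So, for fixed $s$, the ratio $M(r)=E_3/R(r,s)$ is a polynomial in $R(r,r)$, $R(r,s)$ and $\rho_r$ with nonnegative coefficients. It is therefore nondecreasing in $r$, and
\[
\int_s^1RM\,dr-\int_0^s\kappa M\,dr\geq M(s)\Big[(1-s)\rho_s-\int_0^1\kappa(r,s)\,dr\Big].
\]
The bracket is positive by Lemma \ref{lem:cov}(ii) with $l=1$.

(b) We may assume $c\geq1$. Then
\[
E_2-E_1=\E\big[B_s^{j+n}\bar B_s^j\,(\bar B_sB_r-B_s\bar B_r)\,B_r^{c-1}\bar B_r^c\bar B_1^{n-1}\big].
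\]
Write $B_r=a_1B_s+N$ and $B_1=a_2B_s+a_3N+N'$, where $B_s,N,N'$ are independent isotropic Gaussian variables. Here $a_1,a_2>0$, and $a_3\geq0$ by Lemma \ref{lem:cov}(i). The variable $N'$ can be dropped, since $\E[(z+\bar N')^{n-1}]=z^{n-1}$. Condition on $B_s$. By rotation invariance, we may take $B_s=x>0$. It then suffices to prove
\[
\E\big[(N-\bar N)F(N)\tilde F(\bar N)\big]\geq0,
\]
where $F(z)=(a_1x+z)^{c-1}$, $\tilde F=FS$ and $S(z)=(a_1x+z)(a_2x+a_3z)^{n-1}$.

Denote the coefficient of $z^p$ by a subscript $p$, and put $v=\E[|N|^2]$. Since $\E[N^p\bar N^{p'}]=p!\,v^p\mathbf 1_{p=p'}$, the expectation equals
\[
\sum_{p\geq0}(p+1)!\,v^{p+1}\sum_{p'\geq0}S_{p'}\big(F_pF_{p+1-p'}-F_{p+1}F_{p-p'}\big).
\]
Every term is nonnegative, because $S_{p'}\geq0$ and binomial coefficients form a log-concave sequence.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{thm}]
By \eqref{eq:A} and Lemma \ref{lem:C},
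\[
\frac{A_1}{A_2}>\frac{c}{c+1}\geq\frac{C_1}{C_2}.
\]
The relations \eqref{eq:rel1} and $C_1\alpha+C_2\beta=0$ are thus independent, and $\alpha=\beta=0$. This holds for every admissible $n$. Hence $P=0$, which is the desired contradiction.
\end{proof}

\section{The pseudo-likelihood and some examples}\label{sec:ex}

\subsection{Finitely many observation times}

Let $\Theta\subset\R^q$ be open, and fix $a$ and $H\neq1/2$. Let $\sigma(\theta)$ be of class $C^1$, with $\Sigma(\theta)$ invertible. Assume that $\partial_y^k\mu(y;\theta)$ and $\nabla_\theta\partial_y^k\mu(y;\theta)$ are continuous and bounded for every $k\geq0$. For a diffusion coefficient which does not depend on the state, these are conditions of the type used in \cite[Hypothesis 3.1]{CT}. The densities $f(t,\cdot\,;\theta)$ exist and are positive by \cite[Theorem 1.3]{LPS}.

The next result gives the identifiability condition for \eqref{eq:pl}. The counting argument is in the spirit of Sontag's theorem for analytic systems \cite{So}. For countable families of Brownian gradient systems, compare \cite[Corollary 3.3]{G2}.

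\begin{proposition}
Suppose that $(\mu(\cdot\,;\theta),\Sigma(\theta))\neq(\mu(\cdot\,;\theta_0),\Sigma(\theta_0))$ for all $\theta\neq\theta_0$. Let $b_0$ be the normalized drift at $\theta_0$. Assume either that $b_0$ is a gradient, or that $m=2$, all the drifts are analytic in $y$, and $b_0$ does not commute with all rotations. Let $n\geq q+1$. Then for Lebesgue almost every $(t_1,\dots,t_n)\in(0,\infty)^n$,
\[
\E_{\theta_0}[\ell_n(\theta)-\ell_n(\theta_0)]<0\qquad\text{for all }\theta\neq\theta_0 .
\]
\end{proposition}

\begin{proof}
The expectation is minus a sum of relative entropies. It is negative unless $(t_i,\theta)\in\mathcal Z$ for all $i$, where
\[
\mathcal Z=\{(t,\theta):\theta\neq\theta_0,\ f(t,\cdot\,;\theta)=f(t,\cdot\,;\theta_0)\text{ a.e.}\}.
\]
Let $(\phi_j)$ be a countable family in $C_b^\infty$ which separates probability measures, and put $h_j(t,\theta)=\E_\theta[\phi_j(Y_t)]-\E_{\theta_0}[\phi_j(Y_t)]$. The variable $Y_t$ has the law of $y_1$, where $y_s=a+t\int_0^s\mu(y_r;\theta)dr+t^H\sigma(\theta)B_s$. Differentiating this equation shows that each $\partial_t^kh_j$ is $C^1$ in $(t,\theta)$, since the derivatives of $y_1$ are locally bounded by polynomials in $\|B\|$.

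Let $(t,\theta)\in\mathcal Z$. By Theorem \ref{thm}, some $h_j(\cdot,\theta)$ is not identically zero. By Proposition \ref{prop:an}, there is then $k\geq0$ with $\partial_t^kh_j(t,\theta)=0$ and $\partial_t^{k+1}h_j(t,\theta)\neq0$. By the implicit function theorem, $\mathcal Z$ is covered by countably many graphs $t=T_l(\theta)$ of $C^1$ functions on open subsets of $\Theta$. The exceptional $n$-tuples lie in the ranges of the countably many maps $\theta\mapsto(T_{l_1}(\theta),\dots,T_{l_n}(\theta))$. These ranges are null sets when $n>q$.
\end{proof}

\subsection{Brownian noise}\label{sec:bm}

Let $H=1/2$, $m=2$ and $e_0\neq0$. Consider
\[
b(z)=e_0,\qquad\tilde b(z)=e_0+e^{-e_0\cdot z-|z|^2}\,\ii z .
\]
The density $f_t$ of $te_0+B_t$ is $e^{e_0\cdot z}$ times a radial function, so $\dv((\tilde b-b)f_t)=0$. By uniqueness for the Fokker--Planck equation, the two drifts have the same marginals. Both are bounded and analytic, $b$ is a gradient which does not commute with rotations, and $\dv(\tilde b-b)\not\equiv0$. Thus (i), (ii) and (iii) all fail. The factor $e^{-|z|^2}$ can be replaced by $e^{-|z|^2}h(|z|^2)$ for any polynomial $h$.

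\subsection{Linear systems in the plane}

For $b(z)=\ii\omega z$ and $H>1/2$, the variable $X_t$ is centered, isotropic and Gaussian. Each coordinate has variance
\[
t^{2H}-c_H\int_0^t\!\!\int_0^t\big(1-\cos\omega(s-r)\big)|s-r|^{2H-2}\,dr\,ds .
\]
The marginals reveal $|\omega|$ but not its sign, and the dependence on $\omega$ disappears as $H\downarrow1/2$.

The two-dimensional example of \cite[Section 5.2]{CT} has drift $(-\alpha y_2,-\beta y_1)$ and $\sigma=\beta\,\mathrm{Id}$, with $(\alpha,\beta)=(2,4)$ and $H=0.6$. The linear part commutes with rotations only if $\alpha=-\beta$. Whatever the starting point, the marginals of this example at small times therefore determine it among all equations \eqref{eq:Y} with an analytic drift satisfying Hypothesis \ref{hyp}.

\subsection{Multiplicative noise}

We finally allow $\sigma$ to depend on the state, with $H>1/2$ and Young integrals as in \cite{CT}.

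\begin{proposition}
Among the scalar equations $dY=\mu(Y)dt+\sigma(Y)dB$, $Y_0=a$, with $H>1/2$, $\mu,\sigma\in C_b^\infty$ and $\inf\sigma>0$, the marginals on any set of times accumulating in $[0,\infty)$ determine $(H,a,\mu,\sigma)$.
\end{proposition}

\begin{proof}
Let $\Phi$ be the inverse of $y\mapsto\int_a^ydz/\sigma(z)$. By the chain rule, $Y=\Phi(X)$, where $X$ solves \eqref{eq:X} with $b=(\mu/\sigma)\circ\Phi\in C_b^\infty$. By Proposition \ref{prop:an}, we may assume that the times accumulate at $0$. The convergence of $t^{-H}(Y_t-a)$ to a nondegenerate Gaussian law determines $a$ and $H$. Since $|X_t-B_t|\le Ct$, we have
\[
t^{2H}\ln\mathbf P(Y_t>y)\to-\tfrac12\Phi^{-1}(y)^2\qquad(y>a),
\]
and similarly for $y<a$. This determines $\Phi$, hence $\sigma$. Every drift on $\R$ is a gradient, so Theorem \ref{thm}(ii) determines $b$, hence $\mu$.
\end{proof}

This proposition has no analogue in the plane. For a real $\chi\in C_c^\infty(\R)$, the diffeomorphism $\Phi(z)=ze^{\ii\chi(|z|^2)}$ preserves every centered isotropic Gaussian law. The process $Y=\Phi(B)$ solves the uniformly elliptic equation $dY=(D\Phi\circ\Phi^{-1})(Y)\,dB$, and it has the marginals of $B$. Some restriction on the diffusion coefficient is thus necessary in Theorem \ref{thm}.

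\end{document}
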